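\documentclass[a4paper,nonatbib]{elsarticle}
\usepackage[scale=0.8]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\newtheorem{defin}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ic}{\mathrm i}
\newcommand{\ex}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Cs}{\mathbb C}
\newcommand{\vA}{\mathbf A}
\newcommand{\vB}{\mathbf B}
\newcommand{\vD}{\mathbf D}
\newcommand{\vE}{\mathbf E}
\newcommand{\vF}{\mathbf F}
\newcommand{\vH}{\mathbf H}
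\newcommand{\vI}{\mathbf I}
\newcommand{\vJ}{\mathbf J}
\newcommand{\vM}{\mathbf M}
\newcommand{\vP}{\mathbf P}
\newcommand{\vT}{\mathbf T}
\newcommand{\vU}{\mathbf U}
\newcommand{\vX}{\mathbf X}
\newcommand{\vY}{\mathbf Y}
\newcommand{\vp}{\mathbf p}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vPh}{\mathbf\Phi}
\newcommand{\vPhsub}{\mathbf\Phi_{\mathrm{subh}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}

\begin{document}
\begin{frontmatter}
\journal{}
\title{A trace formula for the subharmonic Hill matrix: cancellation of spurious eigenvalues and optimal convergence order for simple Floquet multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Hill-type stability methods for linear time-periodic systems either discard most eigenvalues of the truncated Hill matrix or avoid them by a projection. This paper shows that the entire spectrum can be used instead. The subharmonic Hill matrix of Bayer and Leine splits into two blocks. If the eigenvalues of these blocks are mapped to the multiplier plane and counted with opposite signs, the spurious contributions cancel asymptotically and the Floquet multipliers remain. This holds for every square-integrable system matrix, and for the power sums of the multipliers it comes with an explicit error bound. If the Fourier coefficients, weighted by $\ex^{b\abs k}$ with any $b>0$, are square-summable, simple multipliers are obtained with error $O(N^{-1}\ex^{-4bN})$ at truncation order $N$. On the same class, the worst-case errors of eigenvalue sorting and of the subharmonic Koopman-Hill projection are at least of order $N^{-1}\ex^{-2bN}$. For separated multipliers and every nondecreasing submultiplicative weight, no method based on the truncated Hill matrix alone has a better worst-case order than the trace formula. All lower bounds are realized by real planar systems.
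\end{abstract}
\end{frontmatter}

\section{Introduction}

The subharmonic Koopman-Hill projection of Bayer and Leine~\cite{BL25} approximates a monodromy matrix by combining two Hill matrices, one with $2N+1$ and one with $2N$ block rows. Each of the two has many redundant eigenvalues and, in general, some entirely wrong ones. This paper asks what the \emph{difference of the two spectra} is. The answer is that it converges to the set of Floquet multipliers, with their multiplicities. For exponentially decaying Fourier coefficients, it does so at twice the worst-case exponential rate of the projection for which the two matrices were introduced.

We consider linear time-periodic (LTP) systems
\begin{equation}\label{eq:ode}
\dot\vy(t)=\vJ(t)\vy(t),\qquad \vJ(t)=\sum_{k\in\Z}\vJ_k\ex^{\ic k\omega t}\in\Cs^{n\times n},\qquad T=\frac{2\pi}{\omega},
\end{equation}
with $\vJ$ square-integrable over a period. Their stability is governed by the Floquet multipliers, the eigenvalues of the monodromy matrix $\vPh_T$. In the frequency domain, the available object is the truncated Hill matrix $\vH$, which contains $\vJ_{-2N},\dots,\vJ_{2N}$.

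The classical approach selects $n$ eigenvalues of $\vH$ by a sorting criterion~\cite{Zhou,Lazarus}. Convergence of Hill eigenvalues in bounded regions is well understood~\cite{Zhou,CD,JZ}, and rates and error bounds for self-adjoint operators are given in~\cite{CD,TM}. These results do not cover the eigenvalues that move to infinity with the truncation boundary. Riedinger and Daafouz~\cite{RD} related those eigenvalues to one-sided truncations and showed that they can make every truncation of a stable system unstable. A second classical approach evaluates regularized Hill determinants, whose limit yields the characteristic polynomial of $\vPh_T$~\cite{Denk98,Zumbrun}. Their convergence can be accelerated by splitting off infinite products derived from the asymptotics of the finite sections~\cite{Denk95,Denk98}.

The Koopman-Hill projection~\cite{BL23} replaces sorting by a matrix exponential. If $\norm{\vJ_k}=O(\ex^{-b\abs k})$ with $b>\ln2$, its error is $O((2\ex^{-b})^{N})$, and that of its subharmonic variant is $O((2\ex^{-b})^{2N})$~\cite{BL25}. The subharmonic variant involves a larger matrix $\tilde\vH$. In its simplest form, our result is
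\begin{equation}\label{eq:intro}
\tr\vPh_T=\tr\ex^{\tilde\vH T}+O\big(N^{-1}\ex^{-4bN}\big)
\qquad\text{if}\quad\sum_k\ex^{2b\abs k}\norm{\vJ_k}^2<\infty,\quad b\ge0 .
\end{equation}
The right-hand side contains neither a projection nor a normalization. We prove an explicit version of Equation~\eqref{eq:intro} for all powers of $\vPh_T$ and for general weights. We then show that its order cannot be improved by any use of $\vH$, and that for $b>0$ neither sorting nor the subharmonic projection attains it. Finally, we show that the cancellation is local in the complex plane. As a consequence, for large $N$ and outside a countable set of thresholds, the number of Floquet exponents to the right of a threshold is the difference of two eigenvalue counts.

The series expansions we start from are those of~\cite{BL25}. Several other ingredients have classical models. Expressing traces of finite Toeplitz matrices through the range of a closed walk is due to Kac~\cite{Kac}. Removing boundary effects by subtracting systems of neighboring sizes is the principle of the finite lattice method~\cite{dNE}. The quotients of consecutive determinants in Section~\ref{sec:proofs}, and their weighted estimates, are modeled on the theory of Szeg\H o and Baxter~\cite{Simon}. To our knowledge, the resulting statements about the Hill matrix are new.

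Section~\ref{sec:background} fixes the notation. Section~\ref{sec:main} derives the trace formula and its error bound and states the lower bounds. Section~\ref{sec:cancel} describes the cancellation of the spurious eigenvalues. The longer proofs are collected in Section~\ref{sec:proofs}. Three examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Theoretical background and notation}\label{sec:background}

Throughout, $N\ge1$, $\norm\cdot$ is the spectral or $\ell^2$ operator norm, and $\norm\cdot_p$ is the $\ell^p$ norm of a sequence. Eigenvalues are counted with algebraic multiplicity. Intervals of indices consist of integers.

\subsection{Floquet theory and the subharmonic Hill matrix}

Let $\vPh(t)$ solve Equation~\eqref{eq:ode} with $\vPh(0)=\vI$, and let $\vPh_T=\vPh(T)$. The multipliers are denoted by $\lambda_1,\dots,\lambda_n$. Floquet exponents $\alpha_i$ are defined modulo $\ic\omega$ by $\lambda_i=\ex^{\alpha_iT}$.

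For an interval $\cI\subset\Z$, let $\vH_\cI$ be the matrix with blocks
\begin{equation}
(\vH_\cI)_{jk}=\vJ_{j-k}-\ic\omega j\,\delta_{jk}\vI,\qquad j,k\in\cI .
\end{equation}
Shifting the interval only shifts the diagonal:
\begin{equation}\label{eq:shift}
\vH_{\cI+s}=\vH_\cI-\ic\omega s\vI,\qquad s\in\Z .
\end{equation}
Hence $\vM_L:=\exp(\vH_\cI T)$ depends only on the number $L$ of elements of $\cI$. Up to a permutation, the subharmonic Hill matrix of~\cite{BL25} is
\begin{equation}
\tilde\vH=\diag(\vH,\hat\vH),\qquad \vH=\vH_{[-N,N]},\qquad \hat\vH=\vH_{[-N,N-1]}-\tfrac{\ic\omega}{2}\vI .
\end{equation}
In particular, $\ex^{\vH T}=\vM_{2N+1}$ and $-\ex^{\hat\vH T}=\vM_{2N}$.

For finite $\cI$, set $\vU_\cI(t)=\ex^{\ic\omega\vD t}\ex^{\vH_\cI t}$ with $\vD=\diag(j\vI)_{j\in\cI}$. The subharmonic Koopman-Hill projection $\vPhsub(t)$ is the sum of all blocks of $\vU_{[-N,N]}(t)$ minus the sum of all blocks of $\vU_{[-N,N-1]}(t)$.

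\subsection{Index tuples and series expressions}

\begin{defin}[Range and closed tuples]
For $\vp\in\Z^m$, let $S_l=p_1+\dots+p_l$ for $l=0,\dots,m$, with $S_0=0$. The \emph{range} of $\vp$ is $\rho(\vp)=\max_lS_l-\min_lS_l$. The tuple is \emph{closed} if $S_m=0$.
\end{defin}

As in~\cite{BL25}, we associate with $\vp$ the product $\cJ_\vp=\vJ_{p_1}\cdots\vJ_{p_m}$ and a scalar factor, which we write as the iterated integral
\begin{equation}\label{eq:xi}
\xi_\vp(t)=\int_{0\le t_m\le\dots\le t_1\le t}\ex^{\ic\omega(p_1t_1+\dots+p_mt_m)}\dd t_1\cdots\dd t_m,
\qquad \abs{\xi_\vp(t)}\le\frac{t^m}{m!},\qquad t\ge0.
\end{equation}
In the variables $t-t_1,\,t_1-t_2,\dots,t_m$, this is the convolution of the $m+1$ functions $\ex^{\ic\omega S_lt}$. Laplace inversion gives, for every $\sigma>0$,
\begin{equation}\label{eq:laplace}
\xi_\vp(t)=\frac1{2\pi\ic}\int_{\Real z=\sigma}\frac{\ex^{zt}\dd z}{\prod_{l=0}^m(z-\ic\omega S_l)} .
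\end{equation}
The following lemma is a blockwise form of Theorems 1 and 2 of~\cite{BL25}.

\begin{lemma}[Series expressions]\label{lem:series}
Let $\sum_k\norm{\vJ_k}<\infty$. Then $\vPh(t)=\vI+\sum_\vp\xi_\vp(t)\cJ_\vp$, summed over all tuples of all lengths $m\ge1$. The $(j,k)$ block of $\vU_\cI(t)$ is $\delta_{jk}\vI$ plus the same sum, restricted to the tuples with $j-S_m=k$ and $j-S_l\in\cI$ for all $l$. The series converge absolutely.
\end{lemma}

\begin{proof}
The matrix $\vU_\cI$ starts at the identity and solves the linear equation whose coefficient matrix has the blocks $\vJ_{j-k}\ex^{\ic(j-k)\omega t}$. Apply Picard iteration to this equation and to Equation~\eqref{eq:ode}. By Equation~\eqref{eq:xi}, both series are dominated by $\exp(t\sum_k\norm{\vJ_k})$.
\end{proof}

If $\cI$ has $L$ elements, exactly $(L-\rho(\vp))_+$ indices $j$ satisfy $j-S_l\in\cI$ for all $l=0,\dots,m$. Moreover,
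\begin{equation}\label{eq:count}
(2N+1-\rho)_+-(2N-\rho)_+=\begin{cases}1,&\rho\le2N,\\0,&\rho>2N.\end{cases}
\end{equation}
This recovers the series for the subharmonic projection from~\cite{BL25} in the form
\begin{equation}\label{eq:subh}
\vPh(t)-\vPhsub(t)=\sum_{\rho(\vp)>2N}\xi_\vp(t)\cJ_\vp .
\end{equation}

\section{Main result: Trace formula and error bound}\label{sec:main}

For integers $r\ge1$, we approximate the power sum $\tr\vPh_T^r=\lambda_1^r+\dots+\lambda_n^r$ by
\begin{equation}\label{eq:tau}
\tau_{r,N}:=\tr\vM_{2N+1}^r-\tr\vM_{2N}^r=\tr\ex^{r\vH T}-(-1)^r\tr\ex^{r\hat\vH T}.
\end{equation}
This quantity depends only on the eigenvalues of $\vH$ and $\hat\vH$, and $\tau_{1,N}=\tr\ex^{\tilde\vH T}$. Its error has the same form as Equation~\eqref{eq:subh}, except that only closed tuples contribute.

\begin{theorem}[Series expression for the error]\label{thm:series}
If $\sum_k\norm{\vJ_k}<\infty$, then
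\begin{equation}\label{eq:error}
\tr\vPh_T^r-\tau_{r,N}=\sum_{m=3}^\infty\ \sum_{\substack{\vp\in\Z^m\ \mathrm{closed}\\ \rho(\vp)>2N}}\xi_\vp(rT)\tr\cJ_\vp .
\end{equation}
\end{theorem}

\begin{proof}
Replacing $\vJ(t)$ by $\vJ(t+t_0)$ changes $\vPh_T$ by a similarity and multiplies $\cJ_\vp$ by $\ex^{\ic\omega S_mt_0}$. Averaging the series for $\tr\vPh(rT)$ over $t_0\in[0,T]$ therefore gives
\[
\tr\vPh_T^r=n+\sum_{\vp\ \mathrm{closed}}\xi_\vp(rT)\tr\cJ_\vp .
\]
The diagonal blocks of $\vU_\cI(rT)=\vM_L^r$ also contain only closed tuples, so
\[
\tr\vM_L^r=nL+\sum_{\vp\ \mathrm{closed}}(L-\rho(\vp))_+\,\xi_\vp(rT)\tr\cJ_\vp .
\]
Equation~\eqref{eq:count} now yields the claim with the sum starting at $m=1$. The only closed tuple of length one has range zero. The tuples $[k,-k]$ and $[-k,k]$ with $k\ne0$ give equal traces, and their scalar factors add up to $\xi_{[k]}(rT)\,\xi_{[-k]}(rT)=0$.
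\end{proof}

A closed tuple has to traverse its range twice, once in each direction, whereas a general tuple in Equation~\eqref{eq:subh} need only do so once. This is the source of the doubled rate. To quantify it, we measure the decay of the Fourier coefficients by a weight.

\begin{assu}\label{assu}
The weight $w:\{0,1,2,\dots\}\to[1,\infty)$ is nondecreasing, with $w(0)=1$ and $w(j+k)\le w(j)w(k)$. There is a constant $a>0$ such that the numbers $a_k:=w(\abs k)\norm{\vJ_k}$ satisfy $\sum_{k\in\Z}a_k^2\le a^2$.
\end{assu}

With $w=1$, every square-integrable $\vJ$ is admitted. The weights $(1+k)^s$ and $\ex^{bk}$ describe Sobolev and analytic system matrices. The hypothesis $\norm{\vJ_k}=O(\ex^{-b\abs k})$ of~\cite{BL25} implies Assumption~\ref{assu} with $w(k)=\ex^{b'k}$ for every $0\le b'<b$. We abbreviate
\begin{equation}
\varepsilon_N:=\frac1{(2N+1)\,w(2N+1)^2}.
\end{equation}
For $w(k)=1$, $(1+k)^s$ and $\ex^{bk}$, this is of order $N^{-1}$, $N^{-2s-1}$ and $N^{-1}\ex^{-4bN}$, respectively.

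\begin{theorem}[Error bound for the trace formula]\label{thm:bound}
Under Assumption~\ref{assu}, for all $r,N\ge1$,
\begin{equation}\label{eq:bound}
\abs{\tr\vPh_T^r-\tau_{r,N}}\le n\exp\!\Big(2\pi r\Big(1+\frac{17a^2}{\omega^2}\Big)\Big)\,\varepsilon_N .
\end{equation}
If $\sum_ka_k<\infty$, then also
\begin{equation}\label{eq:bound1}
\abs{\tr\vPh_T^r-\tau_{r,N}}\le\frac{n\exp(rT\sum_ka_k)}{w(2N+1)^2}.
\end{equation}
\end{theorem}

\begin{proof}
The Fourier partial sums of $\vJ$ satisfy the same hypotheses and converge to $\vJ$ in $L^1$. By Gronwall's inequality, their monodromy matrices converge to $\vPh_T$, while $\tau_{r,N}$ no longer changes once the degree reaches $2N$. We may thus assume that $\vJ$ is a trigonometric polynomial and use Equation~\eqref{eq:error}.

Read a closed tuple cyclically and cut it at a maximum and at a minimum of $S_l$. The entries of the two parts sum to $\rho(\vp)$ and $-\rho(\vp)$. Hence $\prod_lw(\abs{p_l})\ge w(\rho(\vp))^2$, and every tuple in Equation~\eqref{eq:error} satisfies
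\begin{equation}\label{eq:weight}
\abs{\tr\cJ_\vp}\le\frac{n}{w(2N+1)^2}\,a_{p_1}\cdots a_{p_m}.
\end{equation}
Together with Equation~\eqref{eq:xi}, this proves Equation~\eqref{eq:bound1}.

For Equation~\eqref{eq:bound}, we exploit the oscillation of $\xi_\vp$. Put $q=1+17a^2/\omega^2$ and $\sigma=q\omega$. In Equation~\eqref{eq:laplace}, write $z=\sigma+\ic\eta-\ic\omega k_0$ with $\eta\in[0,\omega)$ and $k_0\in\Z$, and set
\[
k_l=k_0+S_l,\qquad g(k)=\abs{\sigma+\ic\eta-\ic\omega k}^{-1}.
\]
The pairs $(k_0,\vp)$ with $\vp$ closed correspond bijectively to the cycles $(k_0,\dots,k_{m-1})\in\Z^m$, with $k_m=k_0$. Bounding the factor $l=m$ of Equation~\eqref{eq:laplace} by $1/\sigma$, we obtain
\begin{equation}\label{eq:cycles}
\abs{\tr\vPh_T^r-\tau_{r,N}}\le\frac{n\,\ex^{\sigma rT}}{2\pi\sigma\,w(2N+1)^2}\int_0^\omega\sum_{m\ge3}\Lambda_m\dd\eta,
\qquad
\Lambda_m=\sum_{\max k_l-\min k_l>2N}\ \prod_{l=0}^{m-1}g(k_l)\,a_{k_{l+1}-k_l}.
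\end{equation}

Every cycle in $\Lambda_m$ has a vertex with $\abs{k_l-\eta/\omega}\ge(2N+1)/2$, so that $g(k_l)\le2/(\omega(2N+1))$. For each of the $m$ possible positions of this vertex, insert this bound and then drop all restrictions on the summation. By the Cauchy-Schwarz inequality, the sum of the two adjacent edge factors over $k_l$ is at most $a^2$. A chain with $m-1$ vertices remains. Summing over an end vertex of the chain contributes at most $a\norm g_2$. After $m-3$ such steps one edge is left, and Young's inequality gives $\sum_{j,k}g(j)a_{j-k}g(k)\le a\norm g_{4/3}^2$. Thus
\begin{equation}\label{eq:Lambda}
\Lambda_m\le\frac{2m}{\omega(2N+1)}\,a^3\norm g_{4/3}^2\,(a\norm g_2)^{m-3}.
\end{equation}

The sum of a nonnegative unimodal function over $\Z$ is at most its maximum plus its integral. Since $q\ge1$ and $\int_{\mathbb R}(1+x^2)^{-2/3}\dd x\le8$,
\begin{equation}\label{eq:g}
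a^2\norm g_2^2\le\frac{(1+\pi)a^2}{q\omega^2}<\frac14,\qquad
\norm g_{4/3}^2\le\Big(\frac{9}{q^{1/3}\omega^{4/3}}\Big)^{3/2}=\frac{27}{q^{1/2}\omega^2}.
\end{equation}
With $\sum_{m\ge3}m2^{3-m}=8$, Equations~\eqref{eq:cycles}--\eqref{eq:g} bound the error by
\[
\frac{216}{\pi}\,\frac{(a/\omega)^3}{q^{3/2}}\;n\,\ex^{2\pi rq}\,\varepsilon_N .
\]
The first two factors have a product of at most $216/(17^{3/2}\pi)<1$.
\end{proof}

The multipliers follow from the first $n$ power sums by Newton's identities.

\begin{cor}[Approximation of the Floquet multipliers]\label{cor:newton}
Let Assumption~\ref{assu} hold and define
\[
\chi_N(\mu)=\sum_{k=0}^nc_k\mu^{n-k},\qquad c_0=1,\qquad c_k=-\frac1k\sum_{r=1}^kc_{k-r}\,\tau_{r,N}.
\]
The coefficients of $\chi_N$ differ from those of $\chi(\mu)=\det(\mu\vI-\vPh_T)$ by at most $C(n,a,\omega)\,\varepsilon_N$. If the multipliers have mutual distances of at least $\delta>0$, the suitably ordered roots of $\chi_N$ differ from them by at most $C(n,a,\omega,\delta)\,\varepsilon_N$.
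\end{cor}

\begin{proof}
The same recursion, applied to $\tr\vPh_T^r$, produces $\chi$. By Parseval's identity and Gronwall's inequality, $\norm{\vPh_T}\le\exp(\sqrt n\,aT)$. All power sums involved thus lie in a fixed bounded set, on which the polynomial map to the coefficients is Lipschitz continuous. This gives the first claim.

On a circle of radius $x\le\delta/2$ around a multiplier, $\abs\chi\ge x(\delta/2)^{n-1}$. Rouch\'e's theorem gives the second claim when $\varepsilon_N$ is below a threshold depending on $n,a,\omega,\delta$. Above that threshold, it follows from the boundedness of the roots.
\end{proof}

The polynomial $\chi_N$ does not depend on the weight. Nevertheless, its order of accuracy is the best possible one for every weight.

\begin{theorem}[Optimality and comparison with existing methods]\label{thm:lower}
Fix $w$, $a$ and $\omega$. There are $c,\delta>0$ such that, for every sufficiently large $N$, the class of real $2\times2$ systems with Assumption~\ref{assu} and $\abs{\lambda_1-\lambda_2}\ge\delta$ contains
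\begin{enumerate}[label=\roman*)]
\item two systems with the same $\vH$ and $\hat\vH$ whose monodromy matrices have spectral radii differing by at least $c\,\varepsilon_N$;
\item a system for which the real part of every eigenvalue of $\vH$ and of $\hat\vH$ differs from the real part of every Floquet exponent by at least $c/(N\,w(N+1)^2)$;
\item a system for which $\vPhsub(T)$ has an eigenvalue at distance at least $c/(N\,w(2N))$ from both multipliers.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:lower} is proven in Section~\ref{sec:proof:lower}. By statement i), every rule that computes multipliers from $\vH$ has a worst-case error of at least $c\,\varepsilon_N/2$ on this class, so Corollary~\ref{cor:newton} is optimal up to a constant factor. For $w(k)=\ex^{bk}$, the bounds in ii) and iii) are both of order $N^{-1}\ex^{-2bN}$. Statement ii) applies to every sorting criterion, even to one that knows the true exponents. The signed combination of all eigenvalues can thus be far more accurate than the best individual one.

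\section{Cancellation of the spurious eigenvalues}\label{sec:cancel}

Power sums involve the whole spectrum at once. This section shows that the cancellation also takes place separately near each multiplier and near each spurious eigenvalue, at the same rate.

For an infinite interval $\cI$, we regard $\vH_\cI$ as an operator on $\ell^2(\cI,\Cs^n)$ with domain $\{\vx:(k\vx_k)_k\in\ell^2\}$. In line with the observations of~\cite{RD}, the two ends of the truncation are described by the one-sided operators. We define
\begin{equation}
\Sigma=\{\lambda_1,\dots,\lambda_n\}\cup\exp\big(T\spec\vH_{[0,\infty)}\big)\cup\exp\big(T\spec\vH_{(-\infty,0]}\big).
\end{equation}

\begin{theorem}[Difference of the two spectra]\label{thm:cancel}
Let Assumption~\ref{assu} hold.
\begin{enumerate}[label=\roman*)]
\item The set $\Sigma\subset\Cs\setminus\{0\}$ is compact and at most countable, and it can accumulate only at Floquet multipliers. Every neighborhood of $\Sigma$ contains $\spec\vM_L$ for all large $L$.
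\item Uniformly on compact subsets of $\Cs\setminus(\Sigma\cup\{0\})$, as $N\to\infty$,
\begin{equation}\label{eq:quotient}
\frac{\det(\mu\vI-\ex^{\vH T})}{\det(\mu\vI+\ex^{\hat\vH T})}=\det(\mu\vI-\vPh_T)\,\big(1+O(\varepsilon_N)\big).
\end{equation}
\item If $f$ is holomorphic on an open, not necessarily connected, neighborhood of $\Sigma$, then
\begin{equation}\label{eq:signed}
\sum_{\alpha\in\spec\vH}f(\ex^{\alpha T})-\sum_{\hat\alpha\in\spec\hat\vH}f(-\ex^{\hat\alpha T})=\sum_{i=1}^nf(\lambda_i)+O(\varepsilon_N).
\end{equation}
\end{enumerate}
The implied constants may depend on $\vJ$, on $w$, and on the compact set or the function $f$.
\end{theorem}

The proof is given in Sections~\ref{sec:proof:location} and~\ref{sec:proof:cancel}. It does not require any of the matrices to be diagonalizable. Piecewise constant and piecewise linear test functions have the following consequences.

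\begin{cor}[Multipliers and stability by signed counting]\label{cor:count}
Let Assumption~\ref{assu} hold. Give the eigenvalues of $\ex^{\vH T}$ the sign $+$ and those of $-\ex^{\hat\vH T}$ the sign $-$.
\begin{enumerate}[label=\roman*)]
\item Let $V\subset\Cs$ be open with $\partial V\cap\Sigma=\emptyset$. For large $N$, the signed number of eigenvalues in $V$ equals the number of multipliers in $V$. Their signed sum equals the sum of these multipliers up to $O(\varepsilon_N)$.
\item Let $\zeta\in\mathbb R$ be such that the circle $\abs\mu=\ex^{\zeta T}$ does not meet $\Sigma$. For large $N$,
\begin{equation}\label{eq:index}
\#\{i:\Real\alpha_i>\zeta\}=\#\{\alpha\in\spec\vH:\Real\alpha>\zeta\}-\#\{\hat\alpha\in\spec\hat\vH:\Real\hat\alpha>\zeta\}.
\end{equation}
If no multiplier lies on the unit circle, every sufficiently small $\zeta\ne0$ is admissible, and the left-hand side is then the number of unstable multipliers.
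\end{enumerate}
\end{cor}

\begin{proof}
Apply Equation~\eqref{eq:signed} to the indicator function $1_V(\mu)$ and to $\mu1_V(\mu)$. In the first case the error is an integer and therefore eventually zero. For ii), take $V=\{\abs\mu>\ex^{\zeta T}\}$. A closed annulus without multipliers contains only finitely many points of $\Sigma$, which proves the last claim.
\end{proof}

\section{Proofs for the cancellation and the lower bounds}\label{sec:proofs}

\subsection{Location of the spectrum}\label{sec:proof:location}

The first step is a limit operator argument of a standard type, cf.~\cite{RRS}. We write $\vA_\cI=z\vI-\vH_\cI$ and $d(k)=(1+\ic\omega k)^{-1}$.

\begin{lemma}[Uniform invertibility]\label{lem:resolvent}
Statement i) of Theorem~\ref{thm:cancel} holds. Moreover, let $Z\subset\Cs$ be compact with $\ex^{zT}\notin\Sigma$ for all $z\in Z$. Then there are $L_0$ and $c_0$ such that $\norm{\vA_\cI^{-1}}\le c_0$ for all $z\in Z$ and all intervals $\cI$ with at least $L_0$ elements.
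\end{lemma}

\begin{proof}
Let $\vT=(\vJ_{j-k})_{j,k\in\Z}$. Since $\norm{\vT\vx}_2\le a\norm\vx_1$, we have
\begin{equation}\label{eq:Tg}
\norm{\vT\diag(g)}\le a\norm g_2\qquad\text{for all }g\in\ell^2 .
\end{equation}
Truncating $g$ shows that these operators are compact. In particular, $\vX(z)=((z-1)\vI-\vT)\diag(d)$ is compact. If $\vP_\cI$ is the coordinate projection, then $\vA_\cI\diag(d)$ is the restriction of $\vI+\vP_\cI\vX(z)\vP_\cI$ to $\ell^2(\cI,\Cs^n)$. Hence $z\in\spec\vH_\cI$ if and only if $\vI+\vP_\cI\vX(z)\vP_\cI$ is not invertible.

Let $\sigma$ be as in the proof of Theorem~\ref{thm:bound}. By Equations~\eqref{eq:g} and~\eqref{eq:Tg}, a Neumann series inverts $\vA_\cI$ whenever $\abs{\Real z}\ge\sigma$. By the analytic Fredholm theorem, each $\spec\vH_\cI$ consists of eigenvalues without a finite accumulation point. The eigenvectors of $\vH_\Z$ are the Fourier coefficient sequences of the nonzero $T$-periodic solutions of $\dot\vx=(\vJ-z\vI)\vx$. Thus $z\in\spec\vH_\Z$ exactly when $\ex^{zT}$ is a multiplier.

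Now let $z_j\to z$, and let $\cI_j$ be intervals whose lengths are infinite or tend to infinity. Along a subsequence, $\vP_{\cI_j}\to\vP_\cI$ strongly, where $\cI$ is empty, a half-line, or $\Z$. By compactness,
\begin{equation}\label{eq:limit}
\vI+\vP_{\cI_j}\vX(z_j)\vP_{\cI_j}\longrightarrow\vI+\vP_\cI\vX(z)\vP_\cI\qquad\text{in norm.}
\end{equation}
If $\ex^{zT}\notin\Sigma$, the limit is invertible by Equation~\eqref{eq:shift} and the definition of $\Sigma$. The operators on the left then eventually have uniformly bounded inverses. This proves the bound on $\vA_\cI^{-1}$ by contradiction.

Let $Q$ be the rectangle $\abs{\Real z}\le\sigma$, $\abs{\Imag z}\le\omega/2$. By Equation~\eqref{eq:shift}, every eigenvalue of $\vM_L$ equals $\ex^{zT}$ with $z\in Q\cap\spec\vH_\cI$ for some interval of length $L$. Given an open $V\supset\Sigma$, the bound for $Z=\{z\in Q:\ex^{zT}\notin V\}$ shows that $\spec\vM_L\subset V$ for large $L$.

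Finally, $\Sigma$ is at most countable and lies in $\exp(TQ)$. Any accumulation point is a limit of numbers $\ex^{\beta_jT}$, where the $\beta_j$ are distinct eigenvalues of one of the one-sided operators. Then $\abs{\Imag\beta_j}\to\infty$. Choose integers $s_j$ with $z_j=\beta_j-\ic\omega s_j\in Q$ and pass to a subsequence with $z_j\to z$. The number $z_j$ is an eigenvalue for the half-line shifted by $s_j$, and $\abs{s_j}\to\infty$. The interval $\cI$ in Equation~\eqref{eq:limit} is therefore empty or $\Z$. A norm limit of non-invertible operators is not invertible, so $\cI=\Z$ and $\ex^{zT}$ is a multiplier. In particular, $\Sigma$ is closed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cancel}: Difference of the two spectra}\label{sec:proof:cancel}

The left-hand side of Equation~\eqref{eq:quotient} is $R_{2N}(\mu)$, where
\[
R_K(\mu)=\frac{\det(\mu\vI-\vM_{K+1})}{\det(\mu\vI-\vM_K)} .
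\]
We express $R_K/R_{K-1}$ through the coupling between the two ends of an interval and then sum the resulting estimates over $K>2N$.

\begin{proof}[Proof of statements ii) and iii)]
Every compact subset of $\Cs\setminus(\Sigma\cup\{0\})$ has the form $\exp(TZ)$ with $Z$ as in Lemma~\ref{lem:resolvent}. Fix $Z$, let $z\in Z$ and $\mu=\ex^{zT}$, and assume $2N\ge L_0$. Constants $C$ are independent of $z$, $N$ and all indices.

\emph{Step 1: Product formula.} For integers $u,v$ with $v-u>L_0$, put $\cI=[u+1,v-1]$. The Schur complement of $\vA_\cI$ in $\vA_{[u,v]}$ has the blocks
\begin{equation}\label{eq:schur}
\vF_{xx'}=(z+\ic\omega x)\delta_{xx'}\vI-\vJ_{x-x'}-\vY_{xx'},\qquad
\vY_{xx'}=\sum_{j,k\in\cI}\vJ_{x-j}(\vA_\cI^{-1})_{jk}\vJ_{k-x'},
\end{equation}
where $x,x'\in\{u,v\}$. All four blocks depend on the pair $(u,v)$. The inverses of $\vF_{uu}$ and $\vF_{vv}$ exist and are corner blocks of $\vA_{[u,v-1]}^{-1}$ and $\vA_{[u+1,v]}^{-1}$. Schur's determinant formula gives
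\begin{equation}\label{eq:jacobi}
\frac{\det\vA_{[u,v]}\,\det\vA_{[u+1,v-1]}}{\det\vA_{[u,v-1]}\,\det\vA_{[u+1,v]}}=\det(\vI-\vE_{uv}),\qquad
\vE_{uv}=\vF_{uu}^{-1}\vF_{uv}\vF_{vv}^{-1}\vF_{vu}.
\end{equation}
Fix $K=v-u$. By Equation~\eqref{eq:shift}, the left-hand side equals $\prod_{j=1}^{2nK}(z+\ic\omega u-\beta_j)/(z+\ic\omega u-\beta_j')$. Here the $\beta_j$ are the eigenvalues of $\vH_{[0,K]}$ and $\vH_{[1,K-1]}$, and the $\beta'_j$ are those of $\vH_{[0,K-1]}$ and $\vH_{[1,K]}$. Comparing traces shows that $\sum_j\beta_j=\sum_j\beta_j'$. Euler's product for the hyperbolic sine yields
\[
\lim_{U\to\infty}\prod_{\abs u\le U}\frac{z+\ic\omega u-\beta}{z+\ic\omega u-\beta'}
=\frac{\sinh((z-\beta)T/2)}{\sinh((z-\beta')T/2)}
=\ex^{(\beta'-\beta)T/2}\,\frac{\mu-\ex^{\beta T}}{\mu-\ex^{\beta'T}} .
\]
The exponential prefactors cancel in the product over $j$, and therefore
\begin{equation}\label{eq:product}
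\frac{R_K(\mu)}{R_{K-1}(\mu)}=\lim_{U\to\infty}\prod_{\abs u\le U}\det(\vI-\vE_{u,u+K}).
\end{equation}

\emph{Step 2: Bounds for the blocks.} Let $\theta(x)=(1+\abs x)^{-1}$. Lemma~\ref{lem:resolvent} gives $\norm{\vY_{xx}}\le c_0a^2$ and $\norm{\vF_{xx}^{-1}}\le c_0$. Thus $\vB=\vF_{xx}-d(x)^{-1}\vI$ is uniformly bounded. Using $\vF_{xx}^{-1}=d(x)(\vI-\vB\vF_{xx}^{-1})$ twice, we find
\begin{equation}\label{eq:diag}
\norm{\vF_{xx}^{-1}}\le C\theta(x),\qquad\norm{\vF_{xx}^{-1}-d(x)\vI}\le C\theta(x)^2 .
\end{equation}
Put $\bar a_k=a_k+a_{-k}$. Lemma~\ref{lem:offdiag} in~\ref{app} provides a symmetric array $y_{xx'}\ge0$ and a bounded function $h\ge0$, both independent of $z$, such that
\begin{equation}\label{eq:offdiag}
w(v-u)\max\{\norm{\vY_{uv}},\norm{\vY_{vu}}\}\le y_{uv},\qquad
\sum_{x'\in\Z}y_{xx'}^2\le h(x)^2,\qquad\sum_{x\in\Z}\theta(x)h(x)<\infty .
\end{equation}

\emph{Step 3: Summation.} Let $v-u>2N$ and write $\{u,v\}=\{x,x'\}$ with $\abs x\le\abs{x'}$. Then $\abs{x'}>N$, so
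\[
\theta(x')\le\theta(x),\qquad\frac{\theta(x')}{w(v-u)^2}\le2\varepsilon_N .
\]
Since $\bar a$ and $y$ are bounded, $\norm{\vE_{uv}}\le C\theta(x)\theta(x')/w(2N+1)^2$. For large $N$ this is at most $\frac12$, so that $\log(\vI-\vE_{uv})$ is defined by its power series. Furthermore,
\begin{equation}\label{eq:squares}
\sum_{v-u>2N}\norm{\vE_{uv}}^2\le\frac{C}{w(2N+1)^4}\sum_x\theta(x)^2\sum_{\abs{x'}>N}\theta(x')^2\le C\varepsilon_N .
\end{equation}
The leading part of $\vE_{uv}$ is $\vE^0_{uv}=d(u)d(v)\vJ_{u-v}\vJ_{v-u}$. Equations~\eqref{eq:diag} and~\eqref{eq:offdiag} give
\[
\norm{\vE_{uv}-\vE_{uv}^0}\le C\varepsilon_N\,\theta(x)\big(\theta(x)\,\bar a_{x-x'}^2+\bar a_{x-x'}\,y_{xx'}+y_{xx'}^2\big).
\]
Summing first over $x'$, with the Cauchy-Schwarz inequality for the middle term, we obtain
\begin{equation}\label{eq:remainder}
\sum_{v-u>2N}\norm{\vE_{uv}-\vE_{uv}^0}\le C\varepsilon_N\sum_x\theta(x)\big(\theta(x)+h(x)+h(x)^2\big)\le C\varepsilon_N .
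\end{equation}
For each fixed $K$, the leading parts are absolutely summable and cancel exactly, because
\[
\sum_{u\in\Z}d(u)d(u+K)=\frac1{\ic\omega K}\sum_{u\in\Z}\big(d(u)-d(u+K)\big)=0 .
\]
By Equation~\eqref{eq:product}, $R_K/R_{K-1}=\ex^{\ell_K}$ with $\ell_K=\sum_u\tr\log(\vI-\vE_{u,u+K})$. Since $\tr\log(\vI-\vE)=-\tr\vE+O(\norm\vE^2)$, Equations~\eqref{eq:squares} and~\eqref{eq:remainder} imply $\sum_{K>2N}\abs{\ell_K}\le C\varepsilon_N$. Hence $R_K$ converges locally uniformly on $\Cs\setminus(\Sigma\cup\{0\})$ to a holomorphic function $R_\infty$, and $R_{2N}=R_\infty(1+O(\varepsilon_N))$.

\emph{Step 4: Identification of the limit.} For $\abs\mu>\ex^{\sigma T}$, expanding the logarithms of the determinants gives
\[
\frac{R_{2N}(\mu)}{\chi(\mu)}=\exp\Big(\sum_{r\ge1}\frac{\tr\vPh_T^r-\tau_{r,N}}{r\mu^r}\Big).
\]
By Theorem~\ref{thm:bound}, the numerators in the sum are bounded by $n\ex^{\sigma Tr}\varepsilon_N$, so the right-hand side tends to one. The complement of a countable subset of $\Cs$ is connected. The identity theorem thus gives $R_\infty=\chi$, which proves ii).

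For iii), remove $0$ from the domain of $f$. Choose a cycle $\Gamma$ in this domain that avoids $\Sigma$, has winding number one on $\Sigma$, and has winding number zero outside the domain. By i), it winds once around all eigenvalues of $\vM_{2N}$ and $\vM_{2N+1}$ for large $N$. By the residue theorem, the error in Equation~\eqref{eq:signed} equals
\[
\frac1{2\pi\ic}\oint_\Gamma f\;\frac{(R_{2N}/\chi)'}{R_{2N}/\chi}\dd\mu .
\]
Statement ii) on a compact neighborhood of $\Gamma$ and Cauchy's estimate bound this integral by $C\varepsilon_N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: Lower bounds}\label{sec:proof:lower}

\begin{proof}[Proof of statements i) and ii)]
For an integer $p\ge1$, put $\Omega=p\omega$, $\beta=a/2$ and $\gamma=a/(2w(p))$, and consider
\begin{equation}\label{eq:family}
\vJ(t)=\begin{pmatrix}\beta&2\gamma\cos\Omega t\\-2\gamma\sin\Omega t&-\beta\end{pmatrix},
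\qquad\vJ_{\pm p}=\gamma\begin{pmatrix}0&1\\\pm\ic&0\end{pmatrix}.
\end{equation}
Assumption~\ref{assu} holds because $\sum_ka_k^2=3a^2/4$.

At the block indices $jp$, take the first coordinate for even $j$ and the second for odd $j$. These coordinates span an invariant subspace of $\vH_\Z$. On it, $\vH_\Z$ is tridiagonal, with diagonal $(-1)^j\beta-\ic j\Omega$ and an off-diagonal part of norm at most $2\gamma$. The diagonal entry $\beta$ has distance at least $\Omega$ from all others. By analytic perturbation theory~\cite[Ch.~VII]{Kato}, it continues to an eigenvalue $\alpha$ that is holomorphic in $\gamma$ for $\abs\gamma<\Omega/4$ and satisfies $\abs{\alpha-\beta}<\Omega/2$. The second-order formula, with Cauchy's estimate for the remainder, gives
\begin{equation}\label{eq:perturb}
\alpha=\beta+\frac{\ic\gamma^2}{2\beta+\ic\Omega}+\frac{-\ic\gamma^2}{2\beta-\ic\Omega}+O\Big(\frac{\gamma^3}{\Omega^2}\Big)\qquad(p\to\infty).
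\end{equation}
The two fractions come from the neighbors $j=1$ and $j=-1$, and each has real part $(1+o(1))\gamma^2/\Omega$. Since $\tr\vJ(t)=0$, the real parts of the two Floquet exponents are
\begin{equation}\label{eq:true}
\pm\big(\beta+(2+o(1))\gamma^2/\Omega\big).
\end{equation}
In particular, the multipliers stay separated as $p\to\infty$.

For $p=2N+1$, the system has the same $\vH$ and $\hat\vH$ as the constant system $\diag(\beta,-\beta)$. Here $\gamma^2/\Omega=a^2\varepsilon_N/(4\omega)$, so Equation~\eqref{eq:true} proves i).

For $p=N+1$, the interval $[-N,N]$ never contains both $k-p$ and $k+p$. Hence $\vH$ and $\hat\vH$ decompose into blocks of size one and two. The former have real part $\pm\beta$. The latter have purely imaginary trace and, up to an imaginary shift, an eigenvalue given by Equation~\eqref{eq:perturb} with only one of the two fractions. Their eigenvalues therefore have the real parts $\pm(\beta+(1+o(1))\gamma^2/\Omega)$. Comparison with Equation~\eqref{eq:true} proves ii).
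\end{proof}

\begin{proof}[Proof of statement iii)]
Let $K=2N$ and $\nu=\min\{a/3,\omega/4\}$. Consider the complex scalar coefficient
\[
\psi(t)=\ic\nu+x_1\ex^{\ic\omega t}+x_2\ex^{-\ic\omega t}+x_3\ex^{\ic K\omega t},\qquad
\abs{x_1},\abs{x_2}\le\frac a{3w(1)},\quad\abs{x_3}\le\frac a{3w(K)} .
\]
Multiplication by $\psi$ on $\Cs=\mathbb R^2$ defines a real system matrix, which a constant unitary similarity transforms into $\diag(\psi,\bar\psi)$. It satisfies $\sum_ka_k^2\le5a^2/9$ and has the distinct multipliers $\ex^{\pm\ic\nu T}$. One eigenvalue of its projection $\vPhsub(T)$ is $\ex^{\ic\nu T}(1-E(x_1,x_2,x_3))$, where $E$ is the series in Equation~\eqref{eq:subh} for the scalar coefficient $\psi-\ic\nu$ at $t=T$. The function $E$ is entire and vanishes at the origin.

We compute its coefficient of $x_1x_2x_3$. Four orderings of $K,1,-1$ have range greater than $K$:
\[
\begin{array}{c|cccc}
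\vp&[K,1,-1]&[-1,1,K]&[1,K,-1]&[-1,K,1]\\\hline
S_0,\dots,S_3&0,K,K+1,K&0,-1,0,K&0,1,K+1,K&0,-1,K-1,K
\end{array}
\]
By Equation~\eqref{eq:laplace}, $\xi_\vp(T)$ is the sum of the residues of $(\ex^{zT}-1)/\prod_l(z-\ic\omega S_l)$, since the residues of $1/\prod_l(z-\ic\omega S_l)$ add up to zero. Only repeated values of $S_l$ give poles. The last two tuples thus contribute zero, and the first two contribute $T/(K\omega^2)$ each.

By Cauchy's inequality, the maximum of $\abs E$ on the above polydisc is at least
\[
E_N=\frac{T}{N\omega^2}\cdot\frac{a^3}{27\,w(1)^2\,w(2N)} .
\]
By continuity, $\abs E=E_N$ at some point of the polydisc. As $E_N\to0$, the corresponding eigenvalue has distance at least $E_N$ from both multipliers for large $N$.
\end{proof}

\section{Examples}\label{sec:examples}

The first two examples revisit test problems of~\cite{BL25}. The third has spurious eigenvalues that are known in closed form.

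\subsection{Scalar example}

The equation $\dot y=(\beta+2\gamma\cos t)y$ has the multiplier $\ex^{2\pi\beta}$. For $N=1$, the eigenvalues of $\vH$ are $\beta$ and $\beta\pm\ic\sqrt{1-2\gamma^2}$, and those of $\hat\vH$ are $\beta\pm\frac\ic2\sqrt{1-4\gamma^2}$. Therefore
\begin{align*}
\ex^{-2\pi\beta}\tr\ex^{\vH T}&=3-4\pi^2\gamma^4-4\pi^2\gamma^6+O(\gamma^8),\\
\ex^{-2\pi\beta}\tr\ex^{\hat\vH T}&=-2+4\pi^2\gamma^4+8\pi^2\gamma^6+O(\gamma^8).
\end{align*}
The terms of order four cancel, leaving $\tau_{1,1}=\ex^{2\pi\beta}(1+4\pi^2\gamma^6+O(\gamma^8))$. This agrees with Theorem~\ref{thm:series}, since a closed tuple with entries in $\{-1,0,1\}$ needs six nonzero entries to reach range three.

\subsection{Mathieu equation}

For $\ddot x+(\delta+\epsilon\cos\omega t)x=0$ with $\epsilon>0$, the nonzero Fourier coefficients are
\[
\vJ_0=\begin{pmatrix}0&1\\-\delta&0\end{pmatrix},\qquad\vJ_{\pm1}=\begin{pmatrix}0&0\\-\epsilon/2&0\end{pmatrix}.
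\]
The equation is stable if $\abs{\tr\vPh_T}<2$ and unstable if $\abs{\tr\vPh_T}>2$, so only $\tau_{1,N}$ is needed.

A contributing tuple in Equation~\eqref{eq:error} has $j$ entries $1$ and $j$ entries $-1$ for some $j>2N$, and these signs can be arranged in $\binom{2j}j$ ways. Replace all matrix entries by their absolute values and use Equation~\eqref{eq:xi}. For each arrangement, the sum over all insertions of zeros is then bounded by the coefficient of $s^{2j}$ in
\[
\tr\exp\left(T\begin{pmatrix}0&1\\\abs\delta+s\epsilon/2&0\end{pmatrix}\right)=2\sum_{l\ge0}\frac{T^{2l}(\abs\delta+s\epsilon/2)^l}{(2l)!}.
\]
With $\binom l{2j}\le\binom{2l}{4j}$, this gives
\begin{equation}
\abs{\tr\vPh_T-\tr\ex^{\tilde\vH T}}\le2\cosh\big(T\sqrt{\abs\delta}\big)\sum_{j>2N}\binom{2j}j\frac{(\epsilon T^2/2)^{2j}}{(4j)!}.
\end{equation}

For $\omega=2$, $\epsilon=2.4$, $\abs\delta\le0.36$ and $N=3$, the prefactor is below $6.8$, the first summand is below $1.3\cdot10^{-11}$, and consecutive summands have a ratio below $10^{-3}$. The error is thus less than $10^{-10}$, and $N=3$ decides stability whenever $\abs{\tau_{1,3}}$ differs from $2$ by more than this amount. The range of $\delta$ includes the two values near $-0.3549$ that were certified in~\cite{BL25} with $N=46$. Part of this difference is due to the use of the second-order structure in the estimate above.

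\subsection{A stable system with unstable truncations}

To illustrate the phenomenon found in~\cite{RD}, let $\omega=1$ and
\[
\vJ(t)=\begin{pmatrix}1&2\ex^{\ic t}\\-3\ex^{-\ic t}&-4-\ic\end{pmatrix}.
\]
The first coordinate at index $j$ couples only to the second coordinate at index $j-1$. The resulting block is $\left(\begin{smallmatrix}1&2\\-3&-4\end{smallmatrix}\right)-\ic j\vI$, so the Floquet exponents are $-1$ and $-2$. Truncation leaves one coordinate at each end without its partner. Consequently, $\vM_L$ has the eigenvalues $\ex^{-2\pi}$ and $\ex^{-4\pi}$, each $L-1$ times, and the simple spurious eigenvalues $\ex^{2\pi}$ and $\ex^{-8\pi}$.

Both $\vH$ and $\hat\vH$ are unstable for every $N$. The spurious factors nevertheless cancel exactly in Equation~\eqref{eq:quotient}, and Equation~\eqref{eq:index} with $\zeta=0$ returns the correct number $1-1=0$ of unstable multipliers.

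\section{Conclusion}\label{sec:conclusion}

The two blocks of the subharmonic Hill matrix have asymptotically the same boundary effects and differ by one copy of the Floquet spectrum. Subtracting their spectra in the multiplier plane therefore yields a sorting-free method that converges for all square-integrable system matrices. It uses the same two matrices as the subharmonic projection and needs only their eigenvalues. For separated multipliers, its error has the optimal worst-case order $1/(N\,w(2N+1)^2)$.

Some limitations should be kept in mind. The constant in Equation~\eqref{eq:bound} is large when $a/\omega$ is large, in which case Equation~\eqref{eq:bound1} or a direct estimate of Equation~\eqref{eq:error} is preferable. The constants in Theorem~\ref{thm:cancel}, and the order from which the count in Equation~\eqref{eq:index} is exact, are not explicit. At a multiple multiplier, the rate $\varepsilon_N$ is proven for the signed sum in Corollary~\ref{cor:count} and for the coefficients of $\chi_N$, but not for its individual roots. Statements ii) and iii) of Theorem~\ref{thm:lower} compare methods at equal truncation order, whereas statement i) also covers methods that build a larger matrix from the same coefficients. Finally, all results assume exact Fourier coefficients and exact arithmetic. Large spurious eigenvalues of $\vM_L$ can cause a loss of digits in Equation~\eqref{eq:tau}, and the floating-point behavior of the method remains to be studied.

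\appendix
\section{Coupling between the ends of an interval}\label{app}

\begin{lemma}\label{lem:offdiag}
Let Assumption~\ref{assu} hold, and let $Z$, $L_0$ and $c_0$ be as in Lemma~\ref{lem:resolvent}. There are a symmetric nonnegative array $(y_{xx'})_{x,x'\in\Z}$ and a bounded function $h\ge0$ such that Equation~\eqref{eq:offdiag} holds for all $z\in Z$ and all $u,v$ with $v-u>L_0$.
\end{lemma}

\begin{proof}
We modify finitely many diagonal blocks of $\vA_\cI$ so that a Neumann series converges. Let $e$ be the indicator vector of $[-k_0,k_0]$, let $\vP$ be the corresponding projection, restricted to $\cI$, and put $\vB=\vA_\cI+\kappa\vP$. Choosing first $k_0$ and then $\kappa>0$ large, we achieve that
\[
g(k):=\max_{z\in Z}\abs{z+\ic\omega k+\kappa e_k}^{-1}\qquad\text{satisfies}\qquad\norm{\bar a}_2\norm g_2\le\tfrac12,\quad g\le C\theta .
\]
By Equation~\eqref{eq:Tg}, $\vB^{-1}$ is given by the Neumann series around $\diag(z+\ic\omega k+\kappa e_k)$. Introduce the symmetric nonnegative scalar matrices
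\[
\cA=(\bar a_{j-k})_{j,k\in\Z},\qquad G=\diag(g),\qquad\cG=\sum_{m\ge0}G(\cA G)^m .
\]
Since $w(\abs{j-k})\le w(\abs{j-l})\,w(\abs{l-k})$, a termwise estimate gives $w(\abs{j-k})\norm{(\vB^{-1})_{jk}}\le\cG_{jk}$. Two applications of the resolvent identity yield
\[
\vA_\cI^{-1}=\vB^{-1}+\vB^{-1}\vP(\kappa\vI+\kappa^2\vA_\cI^{-1})\vP\vB^{-1}.
\]
With $c_1=w(2k_0)(\kappa+\kappa^2c_0)$, it follows that
\[
w(\abs{j-k})\norm{(\vA_\cI^{-1})_{jk}}\le\cG'_{jk},\qquad\cG':=\cG+c_1\,\cG ee^{\mathrm T}\cG .
\]
The matrix $\cG'$ depends neither on $\cI$ nor on $z$. By Equation~\eqref{eq:schur}, the symmetric array $y=\cA\cG'\cA$ satisfies the first inequality in Equation~\eqref{eq:offdiag}.

For a nonnegative row vector $\phi$, we have $\norm{\phi\cA}_2\le\norm{\bar a}_2\norm\phi_1$ and hence $\norm{\phi\cA G}_1\le\frac12\norm\phi_1$. Summing the geometric series gives $\norm{\phi\cG}_1\le2\norm{\phi G}_1$. Applying this also to $e^{\mathrm T}$ gives $\norm{\phi\cG'}_1\le C\norm{\phi G}_1$. If $\phi$ is row $x$ of $\cA$, we obtain
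\[
\Big(\sum_{x'}y_{xx'}^2\Big)^{1/2}=\norm{\phi\cG'\cA}_2\le C\sum_j\bar a_{x-j}\,\theta(j)=:h(x).
\]
The Cauchy-Schwarz inequality gives $h\le C\norm{\bar a}_2\norm\theta_2$, and Young's inequality gives $\sum_x\theta(x)h(x)\le C\norm{\bar a}_2\norm\theta_{4/3}^2<\infty$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BL25} F. Bayer, R. I. Leine, Explicit error bounds and guaranteed convergence of the Koopman-Hill projection stability method for linear time-periodic dynamics, arXiv:2503.21318.
\bibitem{Zhou} J. Zhou, T. Hagiwara, M. Araki, Spectral characteristics and eigenvalues computation of the harmonic state operators in continuous-time periodic systems, Systems Control Lett. 53 (2004) 141--155.
\bibitem{Lazarus} A. Lazarus, O. Thomas, A harmonic-based method for computing the stability of periodic solutions of dynamical systems, C. R. M\'ecanique 338 (2010) 510--517.
\bibitem{CD} C. W. Curtis, B. Deconinck, On the convergence of Hill's method, Math. Comp. 79 (2010) 169--187.
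\bibitem{JZ} M. A. Johnson, K. Zumbrun, Convergence of Hill's method for nonselfadjoint operators, SIAM J. Numer. Anal. 50 (2012) 64--78.
\bibitem{TM} K. Tanaka, S. Murashige, Convergence rates and explicit error bounds of Hill's method for spectra of self-adjoint differential operators, arXiv:1205.3308.
\bibitem{RD} P. Riedinger, J. Daafouz, Solving infinite-dimensional harmonic Lyapunov and Riccati equations, arXiv:2203.09774.
\bibitem{Denk98} R. Denk, On Hilbert-Schmidt operators and determinants corresponding to periodic ODE systems, Oper. Theory Adv. Appl. 102 (1998) 57--71.
\bibitem{Zumbrun} K. Zumbrun, 2-modified characteristic Fredholm determinants, Hill's method, and the periodic Evans function of Gardner, arXiv:1011.5695.
\bibitem{Denk95} R. Denk, Convergence improvement for the infinite determinants of Hill systems, Z. Angew. Math. Mech. 75 (1995) 463--470.
\bibitem{BL23} F. Bayer, R. I. Leine, Sorting-free Hill-based stability analysis of periodic solutions through Koopman analysis, Nonlinear Dyn. 111 (2023) 8439--8466.
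\bibitem{Kac} M. Kac, Toeplitz matrices, translation kernels and a related problem in probability theory, Duke Math. J. 21 (1954) 501--509.
\bibitem{dNE} T. de Neef, I. G. Enting, Series expansions from the finite lattice method, J. Phys. A 10 (1977) 801--805.
\bibitem{Simon} B. Simon, Orthogonal Polynomials on the Unit Circle, Part 1, American Mathematical Society, Providence, 2005.
\bibitem{RRS} V. Rabinovich, S. Roch, B. Silbermann, Limit Operators and Their Applications in Operator Theory, Birkh\"auser, Basel, 2004.
\bibitem{Kato} T. Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, Berlin, 1976.
\end{thebibliography}

\end{document}
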